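# An Additive Regret Bound for Batched Adversarial Learning with Finitely Many Actions and Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A batched bandit learner receives feedback that is both late and partial. Zhang et al. (2023) used imputation to bring such a learner closer to one with full information. We study how close it can come in general. We consider any online problem with a finite action set $\mathcal A$, losses in $[0,1]$, an arbitrary feedback rule and an oblivious adversary, and we measure expected regret over $T$ steps. We prove the following.

- **An additive upper bound** (Theorem A.1). Suppose that, on i.i.d. outcomes and without batching, regret $\sqrt{Kn}$ is attainable for every $n\le T$, where $K\ge1$. Then the adversarial regret with batches of size $B$ is at most $\sqrt{KT}$, plus $B$, plus the batched *full-information* regret, up to factors polylogarithmic in $T$ and $|\mathcal A|$. The standard general reduction multiplies the bandit regret by $\sqrt B$.
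- **A two-sided characterization** (Theorem A.2). Under a growth condition and a non-degeneracy condition, the batched regret equals the unbatched regret plus the batched full-information regret, up to such factors.
- **Bounds for batched bandit convex optimization** with bounded Lipschitz losses in dimension $d$ (Section B.5). The regret is $\tilde O(d^{5/2}\sqrt T+\sqrt{dBT})$. For $\alpha$-exp-concave losses it is $\tilde O(d^{5/2}\sqrt T+(1+1/\alpha)dB)$.
- **A counterexample** (Section C). The additive bound can fail if the adversary is restricted by a fixed hidden parameter.

The upper bounds also cover delays that are known in advance. They are information-theoretic, and we make no claim about running time.

## A Problem Formulation and Main Results

This section defines the model, states the two main theorems and compares them with earlier work.

### A.1 Problem Formulation

A problem is a tuple $\langle\mathcal A,\mathcal Z,\ell,Q,T,B\rangle$.

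**Action space** $\mathcal A$ is finite, with $|\mathcal A|\ge2$. We write $L=\log_2|\mathcal A|$. In a contextual problem, an action is a policy.

**Outcome space** $\mathcal Z$ is an arbitrary set. The adversary fixes $z_1,\dots,z_T\in\mathcal Z$ before play begins.

**Loss** $\ell(x,z)\in[0,1]$ is incurred when action $x$ meets outcome $z$.

**Feedback rule** $Q$ assigns to each pair $(x,z)$ a finitely supported distribution $Q(\cdot\mid x,z)$ on signals. Playing $x_t$ produces a signal $O_t\sim Q(\cdot\mid x_t,z_t)$, drawn with fresh randomness. The signal need not reveal the loss. *Full information* is the rule $O_t=z_t$.

**Horizon** $T\ge2$ is the number of steps. We write $\Lambda=\lceil\log_2T\rceil$.

**Batch size** $B$ limits how late the signals are. A *schedule* is a known sequence $S_1\subseteq\dots\subseteq S_T$ with $S_t\subseteq[t-1]$. The action $x_t$ may depend on $t$, on $(O_s)_{s\in S_t}$ and on private randomness. The schedule has *width* at most $B$ if $|[t]\setminus S_t|\le B$ for all $t$. Two examples are:

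- *batches*, where $T=NB$ and the signals of each of $N$ episodes arrive at its end, as in Han et al. (2020);
- *constant delay* $B-1$, where $S_t=\{s\ge 1:s\le t-B\}$.

The minimax regret under a schedule is
$$\inf_{\text{strategy}}\ \sup_{a\in\mathcal A,\ z_1,\dots,z_T}\ \mathbb E\sum_{t=1}^T\big[\ell(x_t,z_t)-\ell(a,z_t)\big].$$
For batches we call it $R(T,B)$, so $R(T,1)$ is the regret with immediate feedback. The same quantity under full information is $R^{\rm full}(T,B)$.

We also use i.i.d. outcomes. All distributions on $\mathcal Z$ are finitely supported. For such a distribution $\mu$, let
$$\ell_\mu(x)=\mathbb E_{z\sim\mu}\ell(x,z),\qquad \Phi(\mu)=\min_x\ell_\mu(x),\qquad \Delta_\mu(x)=\ell_\mu(x)-\Phi(\mu).$$
With immediate feedback and outcomes drawn i.i.d. from $\mu$, define
$$r(n)=\inf_{\text{strategy}}\sup_\mu\ \mathbb E\sum_{t=1}^n\Delta_\mu(x_t).$$
Let $r^{\rm full}(n)$ be its full-information version. Both are nondecreasing in $n$, and $r(n)\le R(n,1)$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

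### A.2 Main Results and Earlier Work

**Theorem A.1** (Additive Regret Bound). *Let $K\ge1$ satisfy $r(n)\le\sqrt{Kn}$ for all $n\le T$. Under every schedule of width at most $B$, the minimax regret is at most*
$$C\Lambda^3\sqrt{KTL}\;+\;C\min\Big\{BL\Big(1+r^{\rm full}\big(\lceil T/(BL)\rceil\big)\Big),\ \sqrt{BTL}\Big\}.\tag{1}$$
*In particular, for $T=NB$,*
$$R(T,B)\le C\Lambda^3\sqrt{KTL}+CL\big(B+R^{\rm full}(T,B)\big).\tag{2}$$

The first term of (1) does not involve $B$, and the second does not involve the feedback rule.

**Theorem A.2** (Characterization of Batched Regret). *Let $T=NB$ and $c\in(0,1]$. Assume that*

1. *(growth) $R(T,1)/\sqrt T\ge c\max\{1,\ R(n,1)/\sqrt n\}$ for all $n\le T$;*
2. *(non-degeneracy) $r(1)\ge c$.*

*Then*
$$\tfrac12\big[R(T,1)+R^{\rm full}(T,B)\big]\ \le\ R(T,B)\ \le\ \frac Cc\Big[\Lambda^3\sqrt L\,R(T,1)+L\,R^{\rm full}(T,B)\Big].$$
*Both bounds also hold for the minimax regret under constant delay $B-1$.*

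The growth condition covers rates of order $n^\beta$ with $\beta\in[1/2,1]$. The non-degeneracy condition says that every mixed action is at least $c$ from optimal in the worst case over outcomes.

**Remark A.1** (Relationship to Earlier Bounds). Under full information, the price of delay goes back to Weinberger and Ordentlich (2002). For arbitrary feedback, Joulani et al. (2013) run $B$ copies of a base algorithm, which turns an adversarial bound $\sqrt{KT}$ into $\sqrt{KBT}$. Theorem A.1 replaces this by $\sqrt{(K+B)T}$, up to polylogarithmic factors in $T$ and $|\mathcal A|$. It gives a smaller bound when full information allows fast rates. For example, a problem with regret of order $n^{2/3}$ tolerates batches of size $T^{1/3}$ at only polylogarithmic cost.

Additive bounds were known for particular adversarial problems:

- multi-armed bandits (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020);
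- linear bandits (Ito et al., 2020);
- semi-bandits and Markov decision processes (van der Hoeven et al., 2023);
- finite policy classes (Levy et al., 2025).

These proofs control the iterates of specific algorithms. To our knowledge, no additive bound was known for general problems.

**Remark A.2** (Origin of the Tools). We use minimax duality and information ratios as in Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). The coefficient $\rho$ below is a Bayesian form of the decision-estimation coefficient (Foster et al., 2021), taken over a convex class as in Foster et al. (2022).

For $B=1$, Lattimore (2022) showed that an information ratio determines the regret exponent of finite-action games. Chen et al. (2024) obtained related quantitative bounds for convex classes with observed rewards. Our main new steps are the imputation in Lemma B.1, its combination with Theorem B.2, and the treatment of unobserved losses in Theorem B.3.

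## B Detailed Proofs

We first bound the regret through two one-step quantities. We then bound one of them by the full-information regret and the other by the unbatched regret. Figure 1 shows the dependencies.

```
Imputation (Lemma B.1) ---> Regret via coefficients (Theorem B.1) --+
Stability from full information (Theorem B.2) ----------------------+--> Theorems A.1, A.2
Probing (Lemma B.2) ------> Bound on rho (Theorem B.3) -------------+    and Section B.5
```
*Figure 1: How the results depend on each other.*

We write $h(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance. It is jointly convex, subadditive over products, and obeys data processing. It also satisfies $\mathrm{TV}\le\sqrt{2h}$ and $h\le\frac12\mathrm{KL}$. Information is measured in nats.

Let $Q^x_\mu$ be the law of the signal of action $x$ when $z\sim\mu$, and put $h_x(\mu,\nu)=h(Q^x_\mu,Q^x_\nu)$. For a mixed action $p$, the quantities $\ell_\mu(p)$, $\Delta_\mu(p)$ and $h_p(\mu,\nu)$ are averages over $x\sim p$.

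### B.1 Instantaneous Regret Bound via Imputation

For $\gamma>0$, define the *information coefficient*
$$\rho(\gamma)=\sup_{\nu}\ \min_{x\in\mathcal A}\ \big\{\mathbb E\,\Delta_\nu(x)-\gamma\,\mathbb E\,h_x(\nu,\mathbb E\nu)\big\}.$$
The supremum is over random distributions $\nu$ on $\mathcal Z$ that take finitely many values.

Call the problem *$(\lambda,\varepsilon)$-stable* if, for all $\mu,\mu'$ and $x$,
$$\Delta_{\mu'}(x)\le2\Delta_\mu(x)+\lambda\,h(\mu,\mu')+\varepsilon.\tag{3}$$
Stability does not involve the feedback rule. The gap $\Delta_\mu(x)$ is a maximum of expectations of $[-1,1]$-valued functions, so
$$|\Delta_{\mu'}(x)-\Delta_\mu(x)|\le2\,\mathrm{TV}(\mu,\mu')\le\lambda\,h(\mu,\mu')+2/\lambda.\tag{4}$$
Thus every problem is $(\lambda,2/\lambda)$-stable for every $\lambda>0$.

In the next lemma, $A$ is the comparator, $Y$ collects the pending signals, and $Z$ is the current outcome. A direct use of $\rho$ would charge the action for information that $Y$ may already contain. Over a batch, the same information could then be counted $B$ times. We avoid this by replacing $Y$ with an imputed copy that is independent of $A$.

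**Lemma B.1** (Instantaneous Regret Bound). *Let the problem be $(\lambda,\varepsilon)$-stable and let $\gamma>0$. Let $(A,Y,Z)$ be finitely supported, with $A\in\mathcal A$ and $Z\in\mathcal Z$. Then there is a fixed action $x$ such that, with $O\sim Q(\cdot\mid x,Z)$,*
$$\mathbb E[\ell(x,Z)-\ell(A,Z)]\le2\rho(\gamma)+\varepsilon+4\gamma\,I(A;O\mid Y)+\tfrac52\lambda\,I(A;Y).$$

*Proof of Lemma B.1.* Let $P$ be the law of $Y$, and $P_a$ its law given $A=a$. Let $\mu$ be the law of $Z$. Let $\mu_a$, $\mu_y$ and $\mu_{a,y}$ be its laws given $A=a$, given $Y=y$, and given both.

For $y$ in the support of $P$, call $y$ *plausible for $a$* if $P_a(y)\ge P(y)/4$. Define the imputed model
$$\nu_a=\sum_yP(y)\,\nu_{a,y},\qquad \nu_{a,y}=\begin{cases}\mu_{a,y}&\text{if $y$ is plausible for $a$},\\ \mu_y&\text{otherwise.}\end{cases}\tag{5}$$

**Bounding the imputation error.** Compare the joint laws $P_a(y)\mu_{a,y}(z)$ and $P(y)\nu_{a,y}(z)$. A plausible $y$ contributes exactly $\frac12(\sqrt{P_a(y)}-\sqrt{P(y)})^2$ to their distance $h$. Any other $y$ contributes at most
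$$\tfrac12\big(P_a(y)+P(y)\big)\le\tfrac58P(y)\le\tfrac52\big(\sqrt{P(y)}-\sqrt{P_a(y)}\big)^2.$$
The $z$-marginals of the two joint laws are $\mu_a$ and $\nu_a$. Hence $h(\mu_a,\nu_a)\le5h(P_a,P)$, and
$$\mathbb E\,h(\mu_A,\nu_A)\le\tfrac52I(A;Y).\tag{6}$$

**Bounding the information in the imputed model.** Fix any $x$. Since $\mu=\sum_yP(y)\mu_y$, joint convexity gives
$$\mathrm{KL}(Q^x_{\nu_a}\|Q^x_\mu)\le\sum_{y\text{ plausible}}P(y)\,\mathrm{KL}(Q^x_{\mu_{a,y}}\|Q^x_{\mu_y})\le4\sum_yP_a(y)\,\mathrm{KL}(Q^x_{\mu_{a,y}}\|Q^x_{\mu_y}).$$
The average of the right side over $a$ is $4I(A;O\mid Y)$. The average of the left side can only decrease if $\mu$ is replaced by the mean $\bar\nu=\mathbb E\nu_A$. Therefore
$$\mathbb E\,h_x(\nu_A,\bar\nu)\le2I(A;O\mid Y).\tag{7}$$

**Choosing the action.** Let $x$ attain the minimum in the definition of $\rho(\gamma)$ for the random distribution $\nu_A$. By (7),
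$$\mathbb E\Delta_{\nu_A}(x)\le\rho(\gamma)+2\gamma I(A;O\mid Y).$$
Also,
$$\mathbb E[\ell(x,Z)-\ell(A,Z)]=\mathbb E[\ell_{\mu_A}(x)-\ell_{\mu_A}(A)]\le\mathbb E\Delta_{\mu_A}(x).$$
Apply (3) to the pair $(\nu_A,\mu_A)$ and use (6). ∎

Algorithm 1 turns the lemma into a strategy for a given prior. Let $\tau(s)=\min\{t:s\in S_t\}$ be the arrival time of signal $s$, with $\tau(s)=T+1$ if it never arrives. Order the steps by arrival time, breaking ties by index, and write $\prec$ for this order. Each $S_t$ is an initial segment of $\prec$, and all its elements precede $t$.

**Algorithm 1** Action Choice at Step $t$ with Imputed Pending Signals

```
INPUT:  a prior on (A, Z_1, ..., Z_T); the rules of all steps s ≺ t;
        the received signals (O_s : s in S_t); a parameter γ
OUTPUT: the action x_t
1. Let Y = (O_s : s ≺ t, s not in S_t).
2. Compute the law of (A, Y, Z_t) given the received signals.
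3. Form the imputed models ν_a by (5), and their mean ν̄.
4. Return an x that minimizes E Δ_{ν_A}(x) − γ E h_x(ν_A, ν̄).
```

The rules are well defined by induction along $\prec$, because the outcomes do not depend on the actions.

**Theorem B.1** (Regret Bound via the Two Coefficients). *Let the problem be $(\lambda,\varepsilon)$-stable and let $\gamma>0$. Under every schedule of width at most $B$, the minimax regret is at most*
$$T\big(2\rho(\gamma)+\varepsilon\big)+\big(4\gamma+\tfrac52\lambda(B-1)\big)\ln|\mathcal A|.$$

*Proof of Theorem B.1.* **Reduction to a prior.** We follow Lattimore and Szepesvári (2019). The deterministic strategies form a product of copies of $\mathcal A$, which is compact. Randomized strategies are Radon probability measures on this product, and they form a weak-* compact convex set.

For fixed $(a,z_1,\dots,z_T)$, only finitely many signal sequences can occur. The expected regret thus depends on finitely many coordinates of the strategy, and it is continuous. By the minimax theorem of Sion (1958), it suffices to bound the Bayesian regret for each finitely supported prior on $(A,Z_1,\dots,Z_T)$.

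**Summing the instantaneous bounds.** Fix such a prior and run Algorithm 1. Put $I_s=I(A;O_s\mid(O_{s'})_{s'\prec s})$. The chain rule gives $\sum_sI_s\le\ln|\mathcal A|$.

Apply Lemma B.1 conditionally on $(O_s)_{s\in S_t}$, and average. Expanding the last term of the lemma by the chain rule gives
$$\mathbb E[\ell(x_t,Z_t)-\ell(A,Z_t)]\le2\rho(\gamma)+\varepsilon+4\gamma I_t+\tfrac52\lambda\sum_{s\prec t,\ s\notin S_t}I_s.$$
Fix $s$ and let $t'=\tau(s)-1$. If $s\prec t$ and $s\notin S_t$, then $t<\tau(s)\le\tau(t)$, so $t\in[t']\setminus S_{t'}$. This set has at most $B$ elements and also contains $s$. Hence each $I_s$ appears in the last sum for at most $B-1$ values of $t$. Summing over $t$ completes the proof. ∎

### B.2 Stability from Full-Information Regret

Abernethy et al. (2009) related full-information regret to the smoothness of $\Phi$. We use a two-point form of this relation. Because gaps are nonnegative, it yields the multiplicative comparison (3).

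**Theorem B.2** (Stability of Gaps). *Let $n\ge1$ and $F\ge0$. Suppose that for every pair $\nu,\nu'$ some full-information strategy with immediate feedback has $n$-step i.i.d. regret at most $F$ under both. Then the problem is $(384F+8,\ 4F/n)$-stable. In particular, this conclusion holds with $F=r^{\rm full}(n)$.*

*Proof of Theorem B.2.* **Bounding second differences.** Define
$$D(\nu,\nu')=2\Phi\Big(\frac{\nu+\nu'}2\Big)-\Phi(\nu)-\Phi(\nu')=\min_x\big[\Delta_\nu(x)+\Delta_{\nu'}(x)\big].$$
Since $\ell_\nu(x)$ is linear in $\nu$, every action $x$ satisfies
$$\Delta_\nu(x)+\Delta_{\nu'}(x)-2\Delta_{(\nu+\nu')/2}(x)=D(\nu,\nu').\tag{8}$$

Let $m=\min\{n,\ 1+\lfloor1/(8h(\nu,\nu'))\rfloor\}$, with $m=n$ if $\nu=\nu'$. For $t\le m$, the action $x_t$ depends on at most $m-1$ outcomes. Its laws under $\nu$ and $\nu'$ therefore have total variation at most $\sqrt{2(m-1)h(\nu,\nu')}\le\frac12$.

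The two expected gaps at each such step thus sum to at least $D(\nu,\nu')/2$. This gives $mD(\nu,\nu')/2\le2F$, so
$$D(\nu,\nu')\le4F\big(8h(\nu,\nu')+1/n\big).\tag{9}$$

**Truncation.** Fix $\mu,\mu'$ and write $h=h(\mu,\mu')$. Choose a distribution $\mu^+$ such that, pointwise,
$$\min(\mu',2\mu)\le\mu^+\le\max\{\mu,\min(\mu',2\mu)\}.$$
It exists because the lower bound has mass at most one and the upper bound has mass at least one. It lies pointwise between $\mu$ and $\mu'$, and $\mu^+\le2\mu$.

Using $a-2b\le2(\sqrt a-\sqrt b)^2$, we get
$$\mathrm{TV}(\mu',\mu^+)=\sum(\mu'-2\mu)_+\le4h.$$
By (4), $\Delta_{\mu'}(x)\le\Delta_{\mu^+}(x)+8h$.

**Reflection.** Put $\delta=\mu^+-\mu$. Since $|\delta|\le\mu$, the reflection $\mu^-=\mu-\delta$ is a distribution. Summing over the support of $\mu$,
$$h(\mu^+,\mu^-)=\sum\big(\mu-\sqrt{\mu^2-\delta^2}\big)\le\sum\frac{\delta^2}\mu\le6\sum\big(\sqrt{\mu^+}-\sqrt\mu\big)^2\le12h.$$
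Now (8), (9) and $\Delta_{\mu^-}(x)\ge0$ give
$$\Delta_{\mu^+}(x)\le2\Delta_\mu(x)+4F(96h+1/n).$$
This proves the first claim. For the last claim, let $F$ decrease to $r^{\rm full}(n)$. ∎

### B.3 Information Coefficient from Unbatched Regret

We first extract an exploration rule from an arbitrary low-regret strategy. Running the strategy on a reference model is a standard device in lower bounds; see Foster et al. (2023).

**Lemma B.2** (Probing). *Let $K$ be as in Theorem A.1, and let $21\sqrt{K/T}\le u\le1$. For every $\mu$ there is a random mixed action $\hat p_u$, with mean $p_u$, such that $\Delta_\mu(p_u)\le u$ and, for every $\nu$,*
$$h_{p_u}(\mu,\nu)\le\frac{u^2}{10^6K}\quad\Longrightarrow\quad\Pr\{\Delta_\nu(\hat p_u)\le u\}\ge0.7.\tag{10}$$

*Proof of Lemma B.2.* Let $n=\lceil400K/u^2\rceil$, so $n\le401K/u^2\le T$. Take an $n$-step strategy whose i.i.d. regret is at most $2\sqrt{Kn}\le nu/10$ under every distribution. Let $\hat p$ be the empirical distribution of its actions.

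Write $\mathbb P_\mu$ and $\mathbb P_\nu$ for the laws of the run, including the private randomness. Let $\hat p_u$ have the law of $\hat p$ under $\mathbb P_\mu$. Then $\Delta_\mu(p_u)\le u/10$. By Markov's inequality, the event $E=\{\Delta_\nu(\hat p)>u\}$ has $\mathbb P_\nu(E)\le0.1$.

Put $h_t=h_{x_t}(\mu,\nu)$ and $\eta=1/200$. Let $\mathbb P'$ be the law of a run in which $O_t$ is drawn from $Q^{x_t}_\nu$ if $h_1+\dots+h_t\le\eta$, and from $Q^{x_t}_\mu$ otherwise.

Along every path, the one-step distances $h$ between $\mathbb P_\mu$ and $\mathbb P'$ sum to at most $\eta$. Backward induction on the affinity $1-h$, using $(1-a)(1-b)\ge1-a-b$, gives $h(\mathbb P_\mu,\mathbb P')\le\eta$. Hence $\mathrm{TV}(\mathbb P_\mu,\mathbb P')\le0.1$.

On the event $W=\{\sum_{t\le n}h_t\le\eta\}$, the laws $\mathbb P'$ and $\mathbb P_\nu$ agree. Under the hypothesis of (10), Markov's inequality gives $\mathbb P_\mu(W^c)\le n\,h_{p_u}(\mu,\nu)/\eta\le0.1$. Therefore
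$$\mathbb P_\mu(E)\le\mathbb P_\mu(E\cap W)+0.1\le\mathbb P'(E\cap W)+0.2\le\mathbb P_\nu(E)+0.2\le0.3.\qquad∎$$

**Theorem B.3** (Bound on the Information Coefficient). *Let $K$ be as in Theorem A.1. For every feedback rule and every $\gamma>0$,*
$$\rho(\gamma)\le C\big(\Lambda^6K/\gamma+\Lambda^3\sqrt{K/T}\big).$$

*Proof of Theorem B.3.* Fix a random distribution $\nu$ with mean $\mu$. Let $g$ be an optimal action for $\mu$, and define
$$J_x=\mathbb E\,h_x(\nu,\mu),\qquad\Gamma=\mathbb E\,\Delta_\nu(g),\qquad\kappa=\max_x\{\gamma J_x-\Delta_\mu(x)\}.$$
Taking $x=g$ shows that $\kappa\ge0$. Since $\mathbb E\Delta_\nu(x)=\Delta_\mu(x)+\Gamma$, the minimum in the definition of $\rho$ equals $\Gamma-\kappa$.

Set
$$b=10^6K/\gamma,\qquad w=b+\sqrt{b\kappa}+21\sqrt{K/T}.$$
We will prove that
$$\Gamma\le9\Lambda^3w.\tag{11}$$
This suffices, because $9\Lambda^3\sqrt{b\kappa}-\kappa\le\frac{81}4\Lambda^6b$. Since $\Gamma\le1$, we may assume $w<1$.

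For $u\in[w,1]$, take $\hat p_u$ and $p_u$ from Lemma B.2. We have $b+b\kappa/u\le w$, so the definition of $\kappa$ gives
$$J_{p_u}\le\frac{u+\kappa}\gamma\le\frac wu\cdot\frac{u^2}{10^6K}.\tag{12}$$

**A short list contains a good action for most models.** Consider the scales $u_j=2^jw\le1$ with $j\ge0$. There are at most $\Lambda$ of them. For each scale, draw $\Lambda$ independent copies of $\hat p_{u_j}$, independently of $\nu$. Call the resulting list $\mathcal L$, so that $|\mathcal L|\le\Lambda^2$.

By (12) and Markov's inequality, $\nu$ violates the hypothesis of (10) at scale $u_j$ with probability at most $w/u_j$. Since $0.3^\Lambda\le1/T\le w$,
$$\Pr\Big\{\min_{p\in\mathcal L}\Delta_\nu(p)>u_j\Big\}\le\frac w{u_j}+0.3^\Lambda\le\frac{2w}{u_j}.$$
The intervals $(u_j,2u_j]$ cover $(w,1]$. Hence
$$\mathbb E\min_{p\in\mathcal L}\Delta_\nu(p)\le w+4\Lambda w\le5\Lambda w.$$
Fix a list for which this bound holds with the expectation taken over $\nu$ alone. Then
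$$\Gamma\le5\Lambda w+\sum_{p\in\mathcal L}\mathbb E\big(\ell_\nu(g)-\ell_\nu(p)\big)_+.\tag{13}$$

**Each listed action gains little over $g$.** Fix a mixed action $p$. We show that its term in (13) is at most $4\Lambda w$.

Let $\pi$ be the probability of the event $\{\ell_\nu(p)<\ell_\nu(g)\}$. The term is at most $\pi$, so assume $\pi>w$. Also $\pi<1$, because $g$ is optimal for $\mu$. Let $\mu_{\rm in}$ and $\mu_{\rm out}$ be the means of $\nu$ conditioned on this event and on its complement. Define
$$\mu^s=\mu+s(\mu_{\rm in}-\mu)=\mu-s\,\frac{1-\pi}\pi\,(\mu_{\rm out}-\mu).$$
For $s\in[0,1]$, this is a mixture of $\mu$ and $\mu_{\rm in}$. For $s\in[-\pi,0]$, it is a mixture of $\mu$ and $\mu_{\rm out}$.

Convexity gives $\pi h_x(\mu_{\rm in},\mu)+(1-\pi)h_x(\mu_{\rm out},\mu)\le J_x$. A second use of convexity gives
$$h_x(\mu^s,\mu)\le\frac{|s|}\pi J_x\qquad\text{for all }s\in[-\pi,1].\tag{14}$$
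Let $f(s)=\Delta_{\mu^s}(g)$, so that $f\ge0$ and $f(0)=0$. The term to be bounded equals $\pi(\ell_{\mu_{\rm in}}(g)-\ell_{\mu_{\rm in}}(p))$, which is at most $\pi f(1)$.

Take $s\in[\pi/2,1]$ and put $u=2sw/\pi$, so $u\ge w$. Consider the models $\mu^0=\mu$ and $\mu^s$, and also $\mu^{-s}$ if $s\le\pi$. We claim that any two of them share a mixed action whose gap is at most $u$ under both.

This is trivial if $u>1$. Otherwise, (12) and (14) show that each model satisfies the hypothesis of (10). Two events of probability at least $0.7$ intersect, which proves the claim.

Thus $D\le2u$ for any two of these models. By (8),
$$f(s)-2f(s/2)\le\frac{4sw}\pi,\qquad\text{and, if }s\le\pi,\qquad f(s)\le f(s)+f(-s)\le\frac{4sw}\pi.$$
Choose $k$ with $2^{-k}\in(\pi/2,\pi]$. Since $\pi>w\ge21/\sqrt T$, we have $k+1\le\Lambda$.

Divide the first inequality by $s$ and sum it over $s=1,\frac12,\dots,2^{-(k-1)}$. The sum telescopes. Then apply the second inequality at $s=2^{-k}$. The result is $f(1)\le4(k+1)w/\pi$, so $\pi f(1)\le4\Lambda w$.

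Substituting into (13) gives $\Gamma\le5\Lambda w+4\Lambda^3w$, which proves (11). ∎

### B.4 Proofs of Theorems A.1 and A.2

*Proof of Theorem A.1.* Use Theorem B.1 with $\gamma=\Lambda^3\sqrt{KT/L}$. By Theorem B.3, the minimax regret of a $(\lambda,\varepsilon)$-stable problem is at most
$$C\Lambda^3\sqrt{KTL}+T\varepsilon+\tfrac52\lambda BL.\tag{15}$$
Theorem B.2 with $n=\lceil T/(BL)\rceil$ gives the first entry of the minimum in (1). Inequality (4) with $\lambda=\sqrt{T/(BL)}$ gives the second.

For (2), draw one outcome from $\mu$ for each episode and repeat it $B$ times. A batched full-information strategy then defines an $N$-step strategy, which plays a uniformly random one of the episode's $B$ actions. Its i.i.d. regret is $1/B$ times the batched regret against the optimal action for $\mu$. Hence
$$R^{\rm full}(T,B)\ge B\,r^{\rm full}(N).\tag{16}$$
Since $L\ge1$, we have $r^{\rm full}(\lceil N/L\rceil)\le r^{\rm full}(N)$, and (2) follows. ∎

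*Proof of Theorem A.2.* A learner with immediate feedback can simulate a batched learner. A learner who sees the outcomes can simulate the signals. So $R(T,B)$ is at least each of $R(T,1)$ and $R^{\rm full}(T,B)$. A learner with constant delay $B-1$ never has more signals than a batched learner, so the lower bound applies to it too.

For the upper bound, the growth condition allows the choice $K=R(T,1)^2/(c^2T)\ge1$. Non-degeneracy and (16) give $R^{\rm full}(T,B)\ge B\,r^{\rm full}(1)=B\,r(1)\ge cB$. Substitute both facts into (2). The right side of (2) dominates (1), so it also bounds the regret under constant delay. ∎

**Remark B.1** (Dependence on the Number of Actions). Some dependence on $L$ is necessary in (1). Consider threshold classifiers on $2^k$ points, with zero-one loss and full information. Their i.i.d. regret is $O(\sqrt n)$, independently of $k$. Their adversarial regret over $N\ge k$ steps is $\Omega(\sqrt{kN})$ (Ben-David et al., 2009). Repeating each outcome $B$ times gives $\Omega(\sqrt{BTL})$, which attains the second term of (1).

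### B.5 Regret Analyses of Two Applications

The first application concerns convex losses. For general Lipschitz losses, the efficient delayed algorithms of Wan et al. (2024) and Ryabchenko et al. (2026) have a delay-free term of order $T^{3/4}$, or $T^{2/3}$ under strong convexity. Running $B$ copies of the strategy of Lattimore (2020) gives $\tilde O(d^{5/2}\sqrt{BT})$.

**Corollary B.1** (Batched Bandit Convex Optimization). *Let $\mathcal K$ be a convex body in the unit ball of $\mathbb R^d$, and let $G\ge1$. An oblivious adversary chooses convex $G$-Lipschitz losses $\mathcal K\to[0,1]$, and the signal is the loss at the played point. Under every schedule of width at most $B$, the minimax regret is at most*
$$d^{5/2}\sqrt T\,\mathrm{polylog}(dGT)+C\sqrt{dBT\log(GT)}.$$
*If the losses are also $\alpha$-exp-concave, the last term can be replaced by $C(1+1/\alpha)\,dB\log(GT)$.*

*Proof of Corollary B.1.* We use the following consequence of Fokkema et al. (2024). For a fixed convex function $\mathcal K\to[0,1]$, observed with conditionally centered $O(1)$-subgaussian noise, some algorithm has expected $n$-step regret at most $d^2\sqrt n\,\mathrm{polylog}(n,d)$.

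Let $\mathcal A\subset\mathcal K$ be a net of mesh $1/(GT^2)$, with $L=O(d\log(GT))$. Restricting the comparator to $\mathcal A$ changes the regret by at most one.

On i.i.d. losses, run the cited algorithm as follows. Play the net point nearest to each query, and return the observed loss plus an independent standard Gaussian. Without rounding, this would be a valid noisy instance for the mean loss. Rounding changes the law of each returned value by at most $T^{-2}$ in total variation, and each loss by at most $T^{-2}$. It therefore adds at most two to the regret over $n\le T$ steps. So we may take $K=d^4\,\mathrm{polylog}(dT)$, and Theorem A.1 gives the first claim.

For exp-concave losses, fix $\nu,\nu'$ and an optimal net point for each. The exponentially weighted average of these two points has regret at most $(\ln2)/\alpha$ against both (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Rounding to the net adds at most one. Theorem B.2 thus applies with $n=T$ and $F=1+1/\alpha$. Substituting into (15) gives the second claim. ∎

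The second application is the agnostic version of contextual batched bandits. Its bound is known (Levy et al., 2025). We include it to show that Theorem B.1 recovers it with no extra logarithm.

**Corollary B.2** (Contextual Batched Bandits). *Let $\mathcal A$ be a finite class of policies mapping contexts to $M$ arms. An outcome is a context $s$ together with losses $y\in[0,1]^M$, and the signal of policy $x$ is $(s,y_{x(s)})$. Then $R(T,B)\le C\sqrt{(M+B)TL}$.*

*Proof of Corollary B.2.* Let $\nu$ be a random distribution with mean $\mu$. Let $x_\nu$ be an optimal policy for $\nu$, and let $q$ be the law of $x_\nu$. Let $g_\nu(s,i)$ be the $\nu$-expectation of $y_i$ times the indicator that the context is $s$. Put $e_\nu=\sqrt{g_\mu}-\sqrt{g_\nu}$.

We have $g_\mu-g_\nu\le2\sqrt{g_\mu}\,|e_\nu|$ and $\sum_{s,i}g_\mu(s,i)\le M$. Two uses of Cauchy–Schwarz give
$$\mathbb E\Delta_\nu(q)=\sum_{s,i}\mathbb E\big[\mathbf 1\{x_\nu(s)=i\}(g_\mu-g_\nu)(s,i)\big]\le2\Big(M\sum_{s,i}\Pr\{x_\nu(s)=i\}\,\mathbb E\,e_\nu(s,i)^2\Big)^{1/2}.$$
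Randomly round the observed loss to a bit. Data processing then gives $\sum_se_\nu(s,x(s))^2\le2h_x(\nu,\mu)$ for each policy $x$. Hence
$$\mathbb E\Delta_\nu(q)\le2\sqrt{2M\,\mathbb Eh_q(\nu,\mu)}\le\gamma\,\mathbb Eh_q(\nu,\mu)+2M/\gamma.$$
So $\rho(\gamma)\le2M/\gamma$. Apply Theorem B.1 and (4) with $\gamma=\sqrt{MT/L}$ and $\lambda=\sqrt{T/(BL)}$. ∎

## C A Counterexample with a Fixed Hidden Parameter

The imputed model (5) mixes outcomes freely. This is not allowed when the adversary must stay inside one unknown subset $\mathcal Z_\theta\subseteq\mathcal Z$. The additive bound itself can then fail.

**Theorem C.1** (Failure of Additivity for a Restricted Adversary). *For all $N,B$ with $T=NB\ge2$, there is a problem with $16T$ actions and observed losses, together with subsets $\mathcal Z_1,\dots,\mathcal Z_{16T}\subseteq\mathcal Z$, with the following properties. If all outcomes must lie in one unknown $\mathcal Z_\theta$, then:*

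1. *with immediate feedback, the minimax regret is $O(N\log T)$ at every horizon;*
2. *with batches and full information, it is at most $B$;*
3. *with batches and the given feedback, it is at least $3T/4$.*

For $N=B=\sqrt T$, the analogue of (2) would give $\tilde O(T^{3/4})$, whereas the true regret is linear.

*Proof of Theorem C.1.* Let $V=16T$ and $m=\lceil12N\ln V\rceil$. Forbid each pair $(\theta,s)\in[V]^2$ independently with probability $1/(4N)$.

The probability that some $m\times m$ product set contains no forbidden pair is at most $V^{2m}e^{-m^2/(4N)}\le V^{-m}<\frac12$. By Markov's inequality, the forbidden fraction is at most $1/(2N)$ with probability at least $\frac12$. Fix a choice that has no such product set and meets this bound on the fraction.

Take $\mathcal A=[V]$ and $\mathcal Z=[V]^2$. Let $\mathcal Z_\theta$ consist of the allowed pairs $(\theta,s)$. The loss of $x$ is $\mathbf 1\{x\ne\theta\}$. The signal contains $s$ and the loss, and it also contains $\theta$ if $x=s$.

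1) The learner plays $\theta$ as soon as it knows it. Until then, while fewer than $m$ distinct values of $s$ have appeared, it plays a uniformly random value among those seen. The first action is arbitrary.

At most $m$ of these steps bring a new value. Each other step reveals $\theta$ with probability at least $1/m$. This phase therefore lasts at most $2m$ steps in expectation. After $m$ distinct values, fewer than $m$ parameters remain possible, and the learner tries them in turn. The regret is at most $3m$.

2) The first episode reveals $\theta$.

3) Draw $\theta,s_1,\dots,s_N$ independently and uniformly, and use $(\theta,s_n)$ throughout episode $n$. Consider the fictitious run in which every signal of episode $n$ reports only $s_n$ and loss one. Its actions in episode $n$ are independent of $\theta$ and of $s_n$. So the probability that some action equals $\theta$ or the current $s_n$ is at most $2T/V=\frac18$. If none does, the true run coincides with the fictitious one and has regret $T$.

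All $N$ pairs are allowed with probability at least $\frac12$. Conditioning on this event gives an admissible prior, under which the regret is $T$ with probability at least $\frac34$. ∎

## D Limitations

The strategies come from a minimax argument and are not claimed to be efficient. The results concern expected regret, an oblivious adversary and a known schedule.

Theorem A.1 uses the envelope $\sqrt{Kn}$, so it can be loose when the unbatched regret grows more slowly than $\sqrt n$. We do not know whether the growth condition in Theorem A.2 can be removed. We have not determined the best powers of $\Lambda$ and $L$ in that theorem. For continuous action sets, these powers of $L$ become powers of the dimension.

The realizable linear model of Zhang et al. (2023) has a fixed hidden parameter. With bounded rewards, Corollary B.2 bounds its regret against any finite policy class, but Theorem A.2 does not characterize it. Theorem C.1 shows that the same characterization cannot hold for all models with a hidden parameter.
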